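# INFERRING LANGUAGES IN SQUARE-ROOT MEMORY

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We determine how much a learner must remember to stay consistent with positive and negative data that arrive in adversarial order, possibly with repetitions. For any class of concepts on K points, a deterministic algorithm stores O(c√K) examples, where c is the description length of the target, and recovers from them the label of every example read. With p readings of the data, the exponent 1/2 becomes 1/(2p) if the order is kept, and 1/(p+1) if it may change between readings. Finite automata show that all these exponents are optimal, even for randomized learners. For n-state automata over k ≥ 2 letters, with n known, identification in the limit takes k^{n/2} bits, up to factors polynomial in n and k. From positive data alone it takes k^n bits, up to such factors. The algorithms do not run in polynomial time.

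## 1. Introduction

Regular languages can be identified in the limit from positive and negative data [1], and polynomial time per update is enough [2,3]. The state-merging algorithm of Oncina and García [3] is the best known method. Its authors point out one drawback, which it shares with Gold's method: it is not incremental. Dupont's incremental version [4] saves computation but still keeps the sample. This leaves open how much of the sample has to be kept.

Porat and Feldman [5] showed that polynomial storage suffices when the strings arrive in lexicographic order. Freivalds, Kinber and Smith [6] made the memory carried between examples a complexity measure for inductive inference. Chen, Papadimitriou and Peng [7] studied the effect of several passes on memory in a statistical model of continual learning. The closest work is that of Flammarion, Pabbaraju, Papazov, Stouras and Svensson [8], on positive data from an n-state automaton over k letters. They learn the language up to finitely many errors in polynomial space. For exact identification they record all strings of length at most 2n−2, and they prove that k^{Ω(n)} bits are necessary.

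In this paper we show that negative data reduce the memory to a square root, and that this holds for every class of concepts. On a domain of K points our algorithm stores O(c√K) examples, where c is the description length of the target. It does not need to know c. Its hypothesis agrees at all times with every example read, including the discarded ones.

We also determine what is gained by reading the data again. Suppose the sample is read p times, and an adversary may change its order at g−1 prescribed rewinds. Put J = 2p−g+1. Then O(JcK^{1/J}) stored examples suffice, together with their positions (Theorem 4.1). For every p and g the exponent is optimal, already for automata with ℓ+3 states on the strings of length at most ℓ (Theorem 6.1). Thus two readings in a fixed order are worth as much as three in changing orders.

For regular inference we obtain a consistent incremental learner that identifies every regular language in the limit. If the target has n states and the strings read have length at most ℓ, it keeps O(kn log(2n) k^{ℓ/2}) of them (Theorem 5.1). If n is known, the optimal memory for identification is k^{n/2} up to polynomial factors, workspace included (Theorems 5.2 and 6.2). For positive data the corresponding value is k^n (Theorem 6.3).

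The method moves each point along two chains of stations. Consecutive stations watch for opposite labels, and an example is stored only if its label is being watched. The label of a discarded example is deduced from the times at which it could have passed unnoticed. A single station uses the deterministic rule of Chase and Mehalel [9] for the apple tasting problem [10], modified here by prior weights and delayed updates. Layers of alternating sign also occur in the learning of nested differences [11]. What is new is the pair of chains and the decoding by alternation. The lower bound uses round elimination [12], with independent decoy inputs in the manner of [13].

The results concern memory only. The algorithm sums over all candidate concepts, so its time is at least exponential in n. The lower bounds use presentations in which strings are repeated.

## 2. Basic Concepts And Notation

Let Σ be an alphabet with k ≥ 2 letters, and let λ be the empty string. We identify a set with its characteristic function. The *tail* of u in a language L is T_L(u) = {v | uv ∈ L}. An *n-state language* is one accepted by a complete deterministic finite automaton (DFA) with at most n states. Two n-state languages that agree on Σ^{≤2n−2} are equal. There are n^{kn}2^n DFA tables with states 1,…,n and initial state 1. We write log for the binary logarithm.

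An *example* on a domain X is a pair (x,σ) with x ∈ X and label σ ∈ {0,1}. A *sample* is a finite set of examples in which no point has both labels. A *complete presentation* of L is an infinite sequence of examples (w,L(w)) in which every string occurs. A *positive presentation* enumerates the strings of L only. A learner *identifies L in the limit* if its hypotheses are eventually constant and correct.

An *incremental* learner reads a presentation once. A learner has *m bits of memory* if the state it carries from one example to the next takes at most 2^m values. It cannot consult earlier hypotheses except through this state. *Total space* also counts the workspace used during an update. In the lower bounds, computation and random bits are free.

**Definition 2.1**

A *listing* of a sample is a finite sequence that contains each of its examples at least once, and nothing else. A *plan* is a sequence (p_1,…,p_g) of positive integers. Under this plan an adversary chooses g listings of the same sample. The learner reads the first listing p_1 times, then the second p_2 times, and so on. The end of each reading is marked. With p = p_1+…+p_g, the *alternation number* of the plan is

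J = 2p − g + 1.

A single reading has J = 2. For p readings in a fixed order J = 2p, and for p readings in arbitrary orders J = p+1.

## 3. Inference Algorithm

Fix a plan with alternation number J, an ordered domain X of K points, and an integer R ≥ 2. Let 𝒞 be a finite list of functions X → {0,1}, with positive rational weights π(f) whose sum is at most 1. Put

c(f) = ⌊log(1/π(f))⌋ + 2.

If the weights come from a prefix code, c(f) is the description length of f plus two.

The algorithm keeps a list of stored examples. We denote by V the set of members of 𝒞 that agree with all of them.

There are two *chains*, a = 0 and a = 1. Chain a consists of the *stations* (a,1),…,(a,J). Station (a,j) *watches* the label a+j−1 mod 2. At any moment each point of X sits at one station of each chain. Initially it sits at (0,1) and (1,1).

### 3.1 Operation Release

A station (a,j) with j < J can *release* a point, which then moves to (a,j+1). The points it releases are divided, in order of release, into *groups* of size

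b_j = R^{J−j}.

The last group may be incomplete. Let σ be the label the station watches. Let err(f) be the number of points x in its complete groups with f(x) ≠ σ, and put

w(f) = π(f) · 2^{⌊err(f)/b_j⌋}.

Each station has its own functions err and w. A point x sitting at the station is *light* if

∑_{f ∈ V, f(x) ≠ σ} w(f) ≤ 1.

To *settle* the stations, do the following for each chain and for j = 1,…,J−1 in this order: while station (a,j) has a light point, release the least one. Afterwards no station with j < J has a light point.

### 3.2 The Inference Algorithm

First settle the stations. Then treat each example (x,σ) as follows.

- If x is not yet stored and one of its two stations watches σ, store the example with the time at which it is read, and settle the stations.
- Otherwise discard the example.

The memory holds only the stored list, a clock and the lengths of the listings. The stations need not be kept, because every past or present configuration can be recomputed from the stored list.

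**Definition 3.1**

A label σ is *free* for x in a configuration if neither station of x watches σ. It is *admissible* for x if every listing has a position such that σ is free for x each time the algorithm is about to read that position.

At the end of the plan the hypothesis h is defined as follows. If x is stored, h(x) is its stored label. Otherwise h(x) is its admissible label, or 0 if there is none. Lemma 4.1 shows that this is unambiguous.

For a single reading we drop the times, the clock and the length. We then call σ admissible if it has been free in some settled configuration so far. The hypothesis is thus available after every example.

### 3.3 Example

Let J = 2, and describe a point by the pair [i,j] of its levels in chains 0 and 1. In [1,1] and [2,2] both labels are watched. In [1,2] the label 1 is free, and in [2,1] the label 0 is free. A point visits at most one of the last two positions, so the label of a discarded example is never in doubt.

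Let X = {1,…,100} and R = 10. Let 𝒞 consist of the two constant functions, each of weight 1/2. Each first station releases two groups, after which the constant that disagrees with its label has w = 2. So the points 1,…,20 are in [2,2] and the others are in [1,1].

The example (50,1) is now stored. It removes the constant 0 from V, and station (1,1) releases all its points. The points 21,…,100 are then in [1,2]. Further positive examples among them are discarded and decoded correctly. At most 21 examples of the constant 1 are ever stored.

## 4. Consistency And Memory

**Lemma 4.1**

At most one label is admissible for a point x. If (x,σ) belongs to the sample and is not stored, then σ is admissible for x.

*Proof:*

An example that is never stored has a free label every time it is read. It occurs in every listing, so the second statement follows.

Suppose both labels are admissible. They are never free together, so in each listing their two witnessing positions are different. The p_i readings of listing i therefore give 2p_i times at which the free label alternates. Concatenate these g sequences, and delete one term at each junction where a label is repeated. There remain at least 2p−g+1 = J times at which the free label alternates. For the single-reading variant, two such configurations exist by definition.

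Let σ be the first of these free labels. Station (σ,1) watches σ, so at the first time x has level at least 2 in chain σ. Each change of the free label requires a further move in this chain. At the J-th time the level is at least J+1, which is impossible. ❑

In the next two lemmas, L ∈ 𝒞 agrees with the sample and c = c(L). In particular L always belongs to V.

**Lemma 4.2**

A station (a,j) with j < J, watching σ, releases at most cb_j points x with L(x) ≠ σ.

*Proof:*

Consider the last release of such a point. The point is light and L contributes to its sum, so w(L) ≤ 1. Hence ⌊err(L)/b_j⌋ ≤ c−2, and so err(L) < (c−1)b_j. The group being filled contributes at most b_j further points. ❑

Charge each stored example (x,σ) to one station of x that was watching σ when the example arrived.

**Lemma 4.3**

If a station with j < J completes G groups, at most 1+2G examples are charged to it.

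*Proof:*

Let σ be its label, write b = b_j, and put

Φ = ∑_{f ∈ V} π(f) 2^{err(f)/b}.

Initially Φ ≤ 1, and always Φ ≥ 0. The term of f lies between w(f) and 2w(f).

The potential Φ increases only when a group Γ is completed. Let u(f) be the number of x ∈ Γ with f(x) ≠ σ, and let w denote the weights just before completion. Since 2^z−1 ≤ z for 0 ≤ z ≤ 1, the increase is at most

∑_{f ∈ V} 2w(f)u(f)/b = (2/b) ∑_{x ∈ Γ} ∑_{f ∈ V, f(x) ≠ σ} w(f).

Each x ∈ Γ was light when it was released. While Γ was being filled, w did not change and V could only shrink. So every inner sum is at most 1, and the increase is at most 2.

The point of an example charged to the station is not light. Storing the example removes from V every f with f(x) ≠ σ, and so decreases Φ by more than 1. The bound follows. ❑

**Theorem 4.1**

For every plan, every sample on X and every choice of listings, the hypothesis h agrees with the whole sample. For a single reading this holds after every example. If L ∈ 𝒞 agrees with the sample and c = c(L), the number of stored examples is at most

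4K/R^{J−1} + 8JcR.

In particular, the choice R = max(2,⌈K^{1/J}⌉), which does not depend on L, gives at most

B = 18 J c K^{1/J}.

*Proof:*

Consistency follows from Lemma 4.1. It does not require the target to belong to 𝒞.

Fix a chain. Let N_j be the number of points x that ever reach its station j and for which L(x) is the label watched there. Then N_1 ≤ K. Consecutive stations watch opposite labels, so Lemma 4.2 gives N_{j+1} ≤ cb_j.

Station j < J releases at most N_j+cb_j points, and so completes at most N_j/b_j+c groups. By Lemma 4.3 it is charged at most 1+2c+2N_j/b_j times. Here N_1/b_1 ≤ K/R^{J−1}, and N_j/b_j ≤ cR for 1 < j < J. No point is stored twice, so station J is charged at most N_J ≤ cR times.

As c,R ≥ 2, the total for the chain is at most 2K/R^{J−1}+4JcR. There are two chains. For the stated choice of R we have K/R^{J−1} ≤ R ≤ 2K^{1/J} and Jc ≥ 4, which gives B. ❑

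With uniform weights and R near √(K/c), a single reading stores O(√(K log|𝒞|)) examples, for any class with at least two members.

Recomputing the stations directly takes workspace at least proportional to K. The next lemma avoids this at the expense of time.

**Lemma 4.4**

Let K ≥ 2. Suppose the members of 𝒞 have D-bit descriptions, which can be enumerated and evaluated in space O(D+log K). Give each the weight 2^{−D}, and suppose one of them agrees with the sample. Then the algorithm can be run, and h evaluated at any point, in total space

O(JB(J log K + D) + B log T).

Here T ≥ 2 bounds the number of examples read. For a single reading the last term is absent.

*Proof:*

Divide the evolution of the stations into steps of two kinds. A step of the first kind takes the next stored example into account. In a step of the second kind, one station releases points until its current group is complete or it has no light point. During such a step V and w are fixed and no point arrives at the station. So it releases an initial segment of the points that were light when the step began.

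By the count in Theorem 4.1, at most B steps complete a group. There are at most 2J(B+1) other steps.

A configuration is described by the number of stored examples taken into account, the active station, and one record for each point. The record lists the numbers of the groups in which the point has been released, and has O(J log K) bits.

Stations, group sizes, values of err and lightness are obtained from the records by a bounded number of nested loops over X, 𝒞 and the stored list. A sum of weights is a multiple of 2^{−D} and can be abandoned once it exceeds 1. Thus any item of the configuration after step i is computable with O(J log K+D) local bits, using recursive calls for items after step i−1. The recursion has depth O(JB). Admissibility is decided by a further loop over positions and readings, or over settled configurations. ❑

## 5. Identification In The Limit

Both learners of this section use Gold's enumeration [1] without a stored sample, as is done in [8]. A *pointer* runs through the DFA tables in order of increasing size. It advances by one place whenever the current example contradicts the table it points to. It never passes a table for the target, so it eventually stops. We call the language of the current table the *pointer language*.

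**Theorem 5.1**

There is a deterministic incremental learner that identifies every regular language in the limit from every complete presentation, and always outputs a DFA consistent with all the data read. Suppose the target has n states and the strings read so far have length at most ℓ. Then its memory consists of O(kn log(2n) k^{ℓ/2}) examples and O(kn log(2n)+log(ℓ+2)) further bits.

*Proof:*

For each length i, run the single-reading algorithm on X = Σ^i. For 𝒞 take all tables with ν ≤ k^i states, giving a table with ν states the weight 2^{−2ν−kν⌈log ν⌉}. These weights sum to at most 1.

If n ≤ k^i, this copy stores O(kn log(2n) k^{i/2}) examples by Theorem 4.1. Otherwise it stores at most k^i < n. Summing over i ≤ ℓ gives the stated number.

Keep also the pointer, the greatest length read, and the value ℓ_0 of that length at the last advance of the pointer. The example causing the advance is included, and initially ℓ_0 = −1. Output the canonical DFA of the language given by the decoded hypotheses on lengths at most ℓ_0, and by the pointer language on greater lengths.

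The output is consistent on lengths at most ℓ_0 by Theorem 4.1. Any longer example was read after the last advance, so it agrees with the pointer language.

After the final advance ℓ_0 is fixed. Every longer string is still to be read, so the pointer language is correct on all of them. Once all strings of length at most ℓ_0 have appeared, the output is the canonical DFA of the target. ❑

When n is known, the memory can be made independent of ℓ. We need to bound the length of the errors of the final pointer language. The next lemma improves the bound 2n−2 used in [8]. Its proof uses the kernel states of [14].

**Lemma 5.1**

If two n-state languages L and L′ differ on finitely many strings, all these strings have length at most n−2.

*Proof:*

Let 𝒦 be the set of languages that equal T_L(u) for infinitely many u. We have T_L(u) = T_{L′}(u) for all long u, so L′ defines the same set. It is nonempty and closed under taking tails. Put κ = |𝒦|.

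Let |u| = n−κ. The n−κ+1 prefixes of u cannot have pairwise different tails all outside 𝒦. A repeated tail lies on a cycle and so belongs to 𝒦. Hence T_L(u) ∈ 𝒦, and likewise T_{L′}(u) ∈ 𝒦.

For A,A′ ∈ 𝒦, write A ∼_i A′ if they agree on all strings of length at least i. These equivalence relations increase with i, and ∼_0 is equality. Moreover A ∼_{i+1} A′ if and only if T_A(a) ∼_i T_{A′}(a) for every letter a. So once two consecutive relations coincide, all later ones do. The number of classes can fall at most κ−1 times. Therefore two members of 𝒦 with finite difference are related by ∼_{κ−1}.

A string of length at least n−1 can be written uv with |u| = n−κ and |v| ≥ κ−1. Then T_L(u) and T_{L′}(u) agree on v. ❑

**Theorem 5.2**

Given n ≥ 3, a deterministic incremental learner identifies every n-state language in the limit, from every complete presentation, in total space k^{n/2}(kn)^{O(1)}.

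*Proof:*

Run the single-reading algorithm on X = Σ^{≤n−2}, with all n-state tables as 𝒞. Here K ≤ k^{n−1} and D = n+kn⌈log n⌉, so Lemma 4.4 gives the space bound. Eventually h equals the target on X.

Run the pointer as well, processing long strings symbol by symbol. Its final language has at most n states and errs only on strings read up to the last advance. By Lemma 5.1 it is correct outside X.

Output the first n-state table that agrees with h on X and with the pointer language on the lengths n−1,…,2n−2. If there is none, output any table. This search needs polynomial additional space. Its result is eventually the first table for the target. ❑

## 6. Lower Bounds

### 6.1 Preliminary definitions

In a *protocol*, players with private inputs write in turn on a common blackboard. The contents of the board determine who writes next. For a deterministic protocol, the inputs that produce a given transcript form a Cartesian product.

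We use two standard facts about relative entropy. With respect to a product distribution, it is at least the sum of the relative entropies of the marginals. With natural logarithms, it is at least twice the squared total variation distance (Pinsker's inequality).

**Lemma 6.1**

Let μ_1,…,μ_Q be distributions on finite sets. Let ω be a random variable with finite range that determines values x_1,…,x_Q, where Pr[x_i = x] ≤ 2μ_i(x) for all i and x. Let y be uniform in a set I of size s and independent of ω.

Player i receives a tuple Z_i = (Z_{i,z})_{z∈I} with Z_{i,y} = x_i. All other entries are drawn independently, those of player i from μ_i. Let τ be the transcript of a deterministic protocol with at most 2^M transcripts. Then:

1) For some distribution P, the law of (y,ω,τ) is within total variation distance √(2QM/s) of the law obtained by drawing τ from P independently of (y,ω).

2) Given (y,ω,τ), the tuples Z_i are independent, and the law of Z_i depends only on (y,x_i,τ).

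*Proof:*

Let A_1(τ)×…×A_Q(τ) be the set of inputs that produce τ. Given (y,ω), the tuples are independent. Conditioning on τ imposes the separate conditions Z_i ∈ A_i(τ). This proves 2).

Let α_i(τ) be the probability of A_i(τ) under the product distribution μ_i^I. Put P(τ) = ∏_i α_i(τ). This is the law of the transcript when all entries are independent. For P(τ) > 0 define

ρ_i = Pr_{Z∼μ_i^I}[Z ∈ A_i(τ) | Z_y = x_i] / α_i(τ).

The true probability of τ given (y,ω) is P(τ)∏_i ρ_i. So the distance in 1) is

E(1−∏_i ρ_i)_+ ≤ ∑_i E(1−ρ_i)_+,

where the expectations are taken with τ drawn independently from P.

Fix τ. Let δ_{i,z} be the distance between μ_i and the z-th marginal of μ_i^I conditioned on A_i(τ). For y = z, the mean of (1−ρ_i)_+ with x_i drawn from μ_i is exactly δ_{i,z}. Under the actual law of x_i it is at most 2δ_{i,z}.

The conditioned distribution has relative entropy ln(1/α_i(τ)). The two facts above give

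∑_{i,z} δ_{i,z}² ≤ (1/2) ln(1/P(τ)).

By the Cauchy–Schwarz inequality,

(2/s) ∑_{i,z} δ_{i,z} ≤ √(2Q ln(1/P(τ))/s).

The mean of ln(1/P(τ)) under P is at most M ln 2. Concavity of the square root gives 1). ❑

**The hard instances.** Fix J ≥ 2, d ≥ 1 and r ≥ 0, and put s = k^d. We define a random instance of level j for j = J,J−1,…,0. It consists of a language L_j and some players. Each player has a label and holds a set of strings.

For level J, choose a uniform bit β. Put L_J(λ) = β, and L_J(v) = J mod 2 for v ≠ λ. There are two players, with labels 0 and 1. Each holds the strings to which L_J gives that label.

To pass from level j+1 to level j, let σ = j mod 2 and choose y_{j+1} uniformly in Σ^d. Put L_j(y_{j+1}v) = L_{j+1}(v), and give all other strings the label σ. Add r new players with label σ. Let x_i be the set held by player i at level j+1, with x_i = ∅ for a new player. The new sets are as follows.

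- A player with label 1−σ holds y_{j+1}x_i.
- A player with label σ holds Σ^{<d} ∪ ⋃_{z∈Σ^d} zZ_{i,z}. Here Z_{i,y_{j+1}} = x_i, and the other entries are independent with law μ_i.

For an old player, μ_i is the marginal law of x_i. For a new player, μ_i is uniform on {∅,Σ*}. In both cases the assumption of Lemma 6.1 holds.

Put y = y_1…y_J. The instance of level 0 has the following properties.

(i) L_0(y) = β. For v ≠ y, L_0(v) is the parity of the greatest j such that y_1…y_j is a prefix of v. So L_0 is accepted with Jd+3 states: one for each prefix of y, and two sinks.

(ii) Every string held by a player has that player's label, and y is held by some player.

(iii) With probability at least 1−Js2^{−r}, every string is held by some player.

Properties (i) and (ii) follow by induction on the level. For (iii), a set zΣ* with z ≠ y_{j+1} is missed by all the new players with probability 2^{−r}. Take a union bound over z and j.

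**The game.** The game of level j has phases j,…,J−1. In phase i the players with label i mod 2 may write, as may additional players who have no input. At most M bits are written in each phase. At the end a referee, who sees the board and y_{j+1},…,y_J, guesses β. Public and private coins are allowed. Let Q bound the number of players of either label who have an input.

### 6.2 The Bounds

**Lemma 6.2**

In the game of level j, the referee is correct with probability at most

1/2 + (J−j)√(2QM/s).

*Proof:* (By downward induction)

At level J the referee sees nothing that depends on β.

Consider a protocol for level j < J. By averaging we may fix its coins. Apply Lemma 6.1 to phase j, with the instance of level j+1 as ω and y_{j+1} as the hidden index.

We construct a protocol for level j+1. Public coins choose y_{j+1} uniformly and τ from P. Each player with label j mod 2 privately draws Z_i from the conditional law in part 2) of the lemma. If that law is undefined, the player chooses arbitrarily. The r new players need no input for this. Each player of the other label prefixes y_{j+1} to x_i. The players and the referee then continue the given protocol from the transcript τ.

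For each value of (y_{j+1},ω,τ) of positive probability in the original game, the simulated inputs have exactly the right conditional law. So the two success probabilities differ by at most √(2QM/s). The induction hypothesis completes the proof. ❑

**Theorem 6.1**

Fix a plan with alternation number J, an integer d ≥ 1, and a finite set U of strings containing Σ^{Jd}. Suppose a randomized learner with m bits of memory has the following property. For every (Jd+3)-state language L and all listings of {(v,L(v)) | v ∈ U}, its final hypothesis agrees with L on U with probability at least 2/3. Then

m ≥ k^d / (576 J⁴r²), where r = ⌈log(8Jk^d)⌉.

*Proof:*

Use the instance of level 0 with this r. We may take Q = Jr, since ⌈J/2⌉r+1 ≤ Jr. Let F_σ be the sequence in which the players with label σ, one after another, list their strings in U with that label.

Take F_0F_1 as the first listing, F_1F_0 as the second, and continue alternately. By (ii) and (iii), these are listings of the required sample with probability at least 7/8.

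The plan reads 2p sequences F_σ. Consecutive ones have different labels, except at the g−1 changes of listing. They therefore form J runs with labels 0,1,0,…, each run containing at most two of them.

The players simulate the learner, writing its state on the board after each player's part. Each run is one phase, with M = 2Qm. The referee evaluates the final hypothesis at y, and is correct with probability at least (7/8)(2/3) = 7/12. Lemma 6.2 gives 1/12 ≤ 2JQ√(m/s), which is the claim. ❑

Take U = Σ^{≤ℓ} with ℓ ≥ J, and d = ⌊ℓ/J⌋. The bound is then |U|^{1/J} divided by a polynomial in k and ℓ. For (ℓ+3)-state targets, the quantity c in Theorem 4.1 is polynomial in k and ℓ. So is the number of bits in a position of these listings. Hence the exponent 1/J is exact for every plan.

**Theorem 6.2**

Suppose a randomized incremental learner identifies every (2d+3)-state language in the limit, with probability at least 2/3 on each complete presentation. If it has m bits of memory as long as the strings read have length at most 2d, then m ≥ k^d/288. This holds even for presentations in which no string occurs more than twice.

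In particular, identifying the n-state languages, for n ≥ 5, takes at least k^{n/2−2}/288 bits.

*Proof:*

Take J = 2 and r = 0, so that Q = 1. Present the strings of length 2d held by the player with label 0, then those held by the player with label 1. Continue with all strings other than y, in a fixed order. By (ii) this is a complete presentation of L_0, and no string occurs more than twice.

Each player writes the learner's state once, so M = m. By (i) the continuation depends only on y. The referee can therefore follow the learner on it and evaluate the limit hypothesis at y, guessing arbitrarily if there is no limit. Lemma 6.2 gives 1/6 ≤ 2√(2m/s). For the last statement take d = ⌊(n−3)/2⌋. ❑

Thus the exponents in Theorems 5.1 and 5.2 are both optimal. We end with the corresponding value when negative data are withheld. The lower bound is the reduction from the Index problem that is also used in [8].

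**Theorem 6.3**

Given n ≥ 3, the n-state languages can be identified in the limit from positive presentations with 2k^{n−2}+(kn)^{O(1)} bits of memory. Every incremental learner that succeeds with probability at least 2/3 needs k^{n−2}/72 bits.

*Proof:*

By [8, Proposition 8], there is an algorithm using space polynomial in n and k with the following property. On every positive presentation of an n-state language L, it converges to a DFA with at most n states whose language differs finitely from L. By Lemma 5.1 that DFA is correct outside Σ^{≤n−2}. Keep one bit for each string in Σ^{≤n−2}, recording whether it has appeared. Combine the two as in Theorem 5.2.

For the lower bound, give one player independent uniform bits Z_z for z ∈ Σ^{n−2}, and choose y uniformly in Σ^{n−2}. Present the strings z with Z_z = 1, followed by all strings other than y. This is a positive presentation of Σ* if Z_y = 1, and of Σ*∖{y} otherwise. Both are n-state languages.

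From y and the state after the first part, one can therefore guess Z_y with probability at least 2/3. Lemma 6.1 with Q = 1 and M = m gives 1/6 ≤ √(2m/k^{n−2}). ❑
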